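# Optimal recovery of the Oracle rank in high dimensional data with dependent observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of factors worth fitting to a $p\times n$ data matrix is the one that minimizes generalization error, known as the Oracle rank. McKennan (2020) recovered it from correlated samples, assuming independent rows, a bounded number $K$ of factors, $n/p\to0$, and a separation between signal strengths and the noise level that is never of smaller order than $p^{-1/4}$. I show that a separation of order $(K/p)^{1/2}+n/p$ suffices, even when the rows are dependent and $K$ is proportional to $n$, and I prove a matching lower bound. For independent Gaussian rows, each with its own unknown covariance matrix, I also remove the condition $n/p\to0$. In that setting a second estimator asymptotically attains the Oracle's loss with no separation or eigengap assumption.

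## 1 Introduction

A factor analysis of genomic data begins by deciding how many factors to keep. The decision is hardest for factors about as strong as the noise, and current theory for correlated samples excludes a wide band of them.

Let $Y\in\mathbb R^{p\times n}$ hold measurements on $p$ genomic units in $n$ samples. For loadings $L\in\mathbb R^{p\times K}$ and factors $C\in\mathbb R^{n\times K}$, consider
$$Y=LC^T+E,\qquad \mathbb E(E)=0,\qquad \bar V=p^{-1}\mathbb E(E^TE)\in\mathcal B=\operatorname{span}(B_1,\dots,B_b).\tag{1}$$
The known symmetric matrices $B_j$ describe the design, such as repeated measurements or relatedness. Write $\gamma_1\ge\gamma_2\ge\cdots$ for the factors' strengths in units of the noise level. I address three questions about recovering the Oracle rank:

(a) How close to 1 may the strengths be?

(b) May the rows be dependent, and may $K$ grow?

(c) Must $p$ be much larger than $n$?

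Earlier work falls into two groups. The first counts the factors that are visible above the noise, by permutation [3] or by rescaling a noise matrix with independent entries [4, 5]. A visible factor need not be worth fitting, so this is a different target.

The second group seeks the rank that minimizes a loss [6, 7]. Stein's unbiased risk estimate has been developed for this purpose, mainly under white Gaussian noise [8–11]. ScreeNOT [12] attains the best possible loss under correlated noise when $p\asymp n$. Its theory assumes a fixed rank, uniformly distributed singular vectors, and fixed, distinct signal strengths that avoid the threshold. The strongest result I know for model (1) is Theorem 1 of McKennan [1], which builds on [2]. It assumes independent sub-Gaussian rows, $K=O(1)$, $\gamma_1=O(n)$ and $n/p\to0$. A cross-validation estimator and the Oracle rank then both equal $s$ with high probability, provided
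$$\gamma_{s+1}\le1-\text{const},\qquad \gamma_s\ge1+\text{const}\cdot\max\{(n/p)^{1/2},n^{-1/2}\}.\tag{2}$$
A further term accounts for randomness in $C$; see Remark 1. The maximum in (2) is at least $p^{-1/4}$.

I improve that theorem in two ways, using new estimators. First, Theorem 1 replaces both margins in (2) by a multiple of $(K/p)^{1/2}+n/p$. For bounded $K$, this is at most a constant times the *square* of the maximum in (2). The theorem allows dependent rows, $K\asymp n$ and arbitrarily strong factors. Theorem 2 shows that the margin is optimal, which answers (a) and (b).

Second, Theorem 3 answers (c) for independent Gaussian rows with $p$ unknown covariance matrices. It covers $p\asymp n$, where I show that every rule based on $Y^TY$ alone, including ScreeNOT, can fail. Proofs are in the Supplementary Material.

## 2 Notation and a model for the data

### 2.1 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. I write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, $|V|$ for the determinant, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The orthogonal projection of $n\times n$ matrices onto $\mathcal B$ is $\Pi$, and $\Pi^\perp$ is the complementary projection. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constant $c$ of Section 4.1 and the tuning constant $\lambda_0$ of Algorithm 1.

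### 2.2 The model for the data

I take $C$ independent of $E$ and condition on it. Thus $X=LC^T$ is a non-random matrix of rank at most $K$, where $K\ge1$ is unknown. The $g$th rows of $Y$, $X$ and $E$ are $y_g,x_g,e_g\in\mathbb R^n$. Define
$$\gamma_j=\sigma_j^2(p^{-1/2}X\bar V^{-1/2}),\qquad s=\#\{j:\gamma_j>1\},\qquad \Delta=\min_{j\le n}|\gamma_j-1|.$$

## 3 Defining and estimating the Oracle rank

### 3.1 Defining the Oracle rank

For a weight matrix $V\succ0$, put
$$Z=p^{-1/2}YV^{-1/2},\qquad A=p^{-1/2}XV^{-1/2},\qquad F=Z-A.\tag{3}$$
Let $\mu_1\ge\dots\ge\mu_n$ and $v_1,\dots,v_n$ be the eigenvalues and eigenvectors of $Z^TZ$, and let $P_k=\sum_{j\le k}v_jv_j^T$. The rank-$k$ fit used in [1] is $YV^{-1/2}P_kV^{1/2}$. Its generalization error [1, equation (8)], divided by $p$, is
$$R(k,V)=|V|^{1/n}\{\operatorname{Tr}(\bar VV^{-1})+\ell_V(k)\},\qquad \ell_V(k)=\|A-ZP_k\|_F^2 .$$

The Oracle rank $K^{(o)}(V)$ minimizes $R(k,V)$, equivalently $\ell_V(k)$, over $0\le k\le n\wedge p$. In [1] the weight is refitted for each $k$ by an algorithm called FALCO, and the Oracle minimizes $R(k,V^{(k)})$. Corollary 1 treats that version.

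### 3.2 Estimating the Oracle rank

The first algorithm estimates $\bar V$ by one convex program and needs no upper bound on $K$.

**Algorithm 1.** Let $S=p^{-1}Y^TY$ and $\lambda=\lambda_0(n/p)^{1/2}$.

(a) Minimize $\frac12\|S-V-D\|_F^2+\lambda\|D\|_*$ over $V=\sum_j\theta_jB_j$ and symmetric $D$.

(b) Round each fitted $\theta_j$ to the nearest multiple of $(np)^{-1/2}$, and call the resulting matrix $\hat V$. If it is not positive definite, return rank 0.

(c) Using $V=\hat V$ in (3), return $\hat K=\#\{j:\mu_j>2\}$.

The cutoff 2 is the limit as $n/p\to0$ of the white noise threshold in [7]. The rounding is Le Cam's discretization device [13, Section 5.7], and is needed only for Theorem 3.

When $p\asymp n$, the cost of fitting a factor depends on the covariance matrices of the rows on which it loads. The second algorithm estimates those matrices.

**Algorithm 2.** Fix an integer $k_0<n\wedge p$ and use $V=\hat V$ in (3).

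(a) For each $g$, delete row $g$ from $Y$. Let $Q_g$ project onto the orthogonal complement of the first $k_0$ right singular vectors of what remains. Set $\hat V_g=\Pi(Q_gy_gy_g^TQ_g)$ and $\hat\Omega_g=\hat V^{-1/2}\hat V_g\hat V^{-1/2}$.

(b) Let $H_{ij,g}$ be the $g$th row of $H_{ij}=Z(v_iv_j^T+v_jv_i^T)$, and compute
$$\widehat{\mathrm{df}}(k)=\frac1p\sum_{g=1}^p\Big\{\operatorname{Tr}(\hat\Omega_gP_k)+\sum_{i\le k<j}\frac{H_{ij,g}^T\hat\Omega_gH_{ij,g}}{\mu_i-\mu_j}\Big\}.\tag{4}$$

(c) Return a minimizer $\tilde K$ of $\mathcal C(k)=\sum_{j>k}\mu_j+2\widehat{\mathrm{df}}(k)$ over $0\le k\le k_0$.

With $\hat\Omega_g=I_n$, (4) is $p^{-1}$ times the known degrees of freedom of a truncated singular value decomposition [9, 10].

## 4 Theoretical guarantees

### 4.1 Assumptions

Fix a large constant $c$, and take $\lambda_0$ sufficiently large in terms of $c$.

**Assumption 1.** Model (1) holds, and:

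(a) $b\le c$ and $\|B_j\|\le c$. The matrix $M_{ij}=n^{-1}\langle B_i,B_j\rangle$ satisfies $M\succeq c^{-1}I_b$, and the eigenvalues of $\bar V$ lie in $[c^{-1},c]$.

(b) For all unit vectors $u\in\mathbb R^p$, $v\in\mathbb R^n$ and all $t\ge1$,
$$\mathbb P(|u^TEv|>c\sqrt t)\le2e^{-t},\qquad \mathbb P\big\{\big|p^{-1}\|Ev\|^2-v^T\bar Vv\big|>c(\sqrt{t/p}+t/p)\big\}\le2e^{-t}.$$

Part (b) holds for independent sub-Gaussian rows, or independent blocks of boundedly many such rows, by the Hoeffding and Bernstein inequalities. It also holds when $\operatorname{vec}(E)$ is a linear image, with bounded operator norm, of independent centered sub-Gaussian variables, by the Hoeffding and Hanson–Wright inequalities [14]. These are the dependence models of [1, Assumption 3(b)], which are used there only when the Oracle rank is already known.

The next assumption is used only in Section 4.3.

**Assumption 2.** The rows $e_g\sim N(0,V_g)$ are independent, where each $V_g\in\mathcal B$ has eigenvalues in $[c^{-1},c]$. Further, $K\le c$ and $n\le cp$. As $n\to\infty$, $\log p=o(n)$ and
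$$h=\max_g n^{-1}x_g^T(I_n+p^{-1}X^TX)^{-1}x_g\to0 .$$

The quantity $h$ is at most $p/n$ times the largest leverage score of $L$. In particular, $h=O(1/n)$ for evenly spread loadings, however strong the factors.

### 4.2 Properties of $K^{(o)}$ and $\hat K$

**Theorem 1.** *There are constants $c_0,m>0$, depending only on $c$ and $\lambda_0$, with the following property. Suppose Assumption 1 holds, $K\le c_0n$ and $n\le c_0p$. For $1\le t\le n$, put*
$$\rho=\Big(\frac{K+t}{p}\Big)^{1/2}+\frac np .$$
*With probability at least $1-e^{-t}$:*

*(a) If $\Delta\ge m\rho$, then $\hat K=K^{(o)}(\hat V)=K^{(o)}(\bar V)=s$.*

*(b) Whatever the value of $\Delta$, $\ \ell_{\hat V}(\hat K)\le(1+m\rho)\min_k\ell_{\hat V}(k)$.*

When the weight is refitted for each rank, only its accuracy at $k=s$ matters.

**Corollary 1.** *Let $V^{(0)},\dots,V^{(n)}\in\mathcal B$ be possibly data-dependent matrices with eigenvalues in $[c^{-1},c]$, and let $\epsilon=\|V^{(s)}-\bar V\|$. On the event of Theorem 1, if*
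$$\Delta\ge m(K\rho+K^2/n+n\epsilon^2),$$
*then $\hat K=s$, and $s$ is the unique minimizer of $R(k,V^{(k)})$.*

**Remark 1.** The strengths in [1] are defined from $\mathbb E(C^T\bar V^{-1}C)$. After division by the noise level $|\bar V|^{1/n}$, they equal $\gamma_j\{1+O_P(d_{n,p})\}$, where $d_{n,p}$ is the rate at which $n^{-1}C^T\bar V^{-1}C$ concentrates. To use those strengths, add $d_{n,p}$ to the margins above, as [1] does in (2).

**Remark 2.** The rate reported in [1] for FALCO is $\epsilon=O_P(n^{-1})$. For bounded $K$ and any $\epsilon=O_P(n^{-1}+p^{-1/2})$, Corollary 1 needs a margin of order $\max(n/p,1/n)$, because $p^{-1/2}\le\max(n/p,1/n)$. The rate in (2) is therefore squared for the original Oracle too, and the constant margin below the noise level shrinks to the same order.

No estimator can obtain the conclusion of Theorem 1(a) from a margin of smaller order.

**Theorem 2.** *Let $1\le K\le n\le p$, $b=1$ and $B_1=I_n$. Consider the models (1) in which $\operatorname{rank}(X)\le K$, $\operatorname{vec}(E)$ is Gaussian with covariance between $I$ and $2I$, and*
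$$\Delta\ge\tfrac1{100}\{(K/p)^{1/2}+n/p\}.$$
*Every estimator differs from $s$ with probability at least $1/3$ in one of these models.*

The term $(K/p)^{1/2}$ is needed even for independent standard normal noise. The term $n/p$ arises because noise correlated along a loading vector can imitate additional signal. Both terms are matched by Theorem 1 without logarithmic factors.

### 4.3 Properties of $\tilde K$ when $n$ and $p$ are comparable

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $k_0\to\infty$ and $k_0=o(n^{1/18})$. Write $K^{(o)}=K^{(o)}(\hat V)$. Then*
$$\ell_{\hat V}(\tilde K)-\ell_{\hat V}(K^{(o)})=O_P(\varepsilon_{n,p}),\qquad \varepsilon_{n,p}=p^{-1/3}+(n^{-1}\log p)^{1/2}+h .$$
*Consequently, $\mathbb P(\tilde K=K^{(o)})\to1$ whenever $\varepsilon_{n,p}^{-1}\min_{k\ne K^{(o)}}\{\ell_{\hat V}(k)-\ell_{\hat V}(K^{(o)})\}\to\infty$ in probability.*

Signal strengths may coincide or lie at the threshold, and the noise may produce outlying singular values of its own. Such cases could make the denominators in (4) small. The next bound controls them uniformly in the signal. For a $p\times n$ matrix with singular values $\sigma_j$, define
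$$\Gamma_k=\Big\{\sum_{i\le k<j\le n\wedge p}(\sigma_i-\sigma_j)^{-2}\Big\}^{1/2}.$$

**Proposition 1.** *Let $G$ have independent $N(0,1)$ entries. For every non-random $A\in\mathbb R^{p\times n}$ and $1\le k<n\wedge p$,*
$$\mathbb E\,\Gamma_k(A+G)\lesssim k^2(n\vee p)^{1/6},$$
*with a universal constant.*

For $p\asymp n$ and fixed $k$, no choice of $A$ thus makes the $k$th gap typically smaller in order than the Tracy–Widom spacing $n^{-1/6}$ of pure noise.

Finally, call an estimator $K'$ *efficient* if $\ell_{\hat V}(K')-\min_k\ell_{\hat V}(k)\to0$ in probability along every sequence of models in the class considered.

**Proposition 2.** *Let $p=n$, $b=1$, $B_1=I_n$, and let $c$ be sufficiently large. No function of $Y^TY$ is efficient under Assumptions 1 and 2. No estimator at all is efficient if either $h\to0$ or the independence of the rows is dropped.*

## 5 Discussion

Under general dependence, $(K/p)^{1/2}+n/p$ is the order of separation at which the factors above the noise level can be counted, and at that separation the count is the Oracle rank. With independent rows, the individual rows carry information that $Y^TY$ discards, and this makes the Oracle's loss attainable when $p\asymp n$.

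Theorem 3 uses normality and bounded $K$, and I do not claim that its rate is optimal. The results concern Algorithms 1 and 2, not the cross-validation procedure of [1]. I have not studied their numerical performance or the practical choice of $\lambda_0$.

# Supplementary material

## S1 Estimating $\bar V$

For $B=\sum_j\theta_jB_j$, Assumption 1(a) gives $\|B\|\lesssim\|\theta\|\lesssim n^{-1/2}\|B\|_F\le\|B\|$. The coefficient vector of $\Pi H$ is $M^{-1}(n^{-1}\langle B_j,H\rangle)_j$. Hence, for $B\in\mathcal B$ and any $H$,
$$\|B\|\asymp\|\theta\|\asymp n^{-1/2}\|B\|_F,\qquad \|\Pi H\|\lesssim n^{-1}\max_j|\langle B_j,H\rangle|\lesssim n^{-1}\|H\|_*\le\|H\|.\tag{S1}$$
Put $N_E=p^{-1}E^TE-\bar V$, $F_0=p^{-1/2}E\bar V^{-1/2}$ and $N_0=F_0^TF_0-I$.

**Lemma S1.** *Suppose Assumption 1 holds, $n\le cp$, $K\le c_0n$ and $1\le t\le n$. Let $U\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{n\times K}$ be non-random with orthonormal columns. With probability at least $1-e^{-t}$,*
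$$\|N_0\|+\|U^TF_0\|\lesssim\sqrt{n/p},\qquad \|W^TN_0W\|+\|U^TF_0W\|\lesssim\sqrt{(K+t)/p},\tag{S2}$$
$$\|\Pi N_E\|\lesssim\sqrt{t/p},\qquad \|\hat V-\bar V\|\lesssim\|\Pi N_E\|+K(np)^{-1/2}.\tag{S3}$$

*Proof.* The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. A matrix norm is at most twice the maximum absolute value of its bilinear form over such nets, or of its quadratic form if the matrix is symmetric [14, Section 4.4]. Apply Assumption 1(b) with $t$ replaced by a large multiple of $n$, or of $K+t$. A union bound gives (S2).

For unit $v$ and $q\ge1$, the $L^q$ norm of $v^TN_Ev$ is $O(\sqrt{q/p}+q/p)$. By the spectral decomposition of $B_j$ and Minkowski's inequality, the same holds for $n^{-1}\langle B_j,N_E\rangle$. Markov's inequality with $q\asymp t$ and (S1) give the first part of (S3).

For the second part I use the nuclear norm argument of [15]. Write $S=\bar V+N_E+D$, where $D=p^{-1}(X^TY+E^TX)$ is symmetric of rank at most $2K$. Let $\hat D$ be the minimizer in Algorithm 1 and $H=\hat D-D$. Before rounding, the fitted covariance is $\Pi(S-\hat D)=\bar V+\Pi N_E-\Pi H$.

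Let $H_2$ be the compression of $H$ to $\ker D$, and $H_1=H-H_2$. Then $\operatorname{rank}H_1\le4K$, $\|H_1\|_F\le\|H\|_F$, and
$$\|D+H\|_*\ge\|D\|_*+\|H_2\|_*-\|H_1\|_*.$$
By (S1) and (S2), $\|\Pi^\perp N_E\|\le\lambda/2$ for large $\lambda_0$. Minimizing out $V$ and comparing the objective at $\hat D$ and $D$ gives
$$\|\Pi^\perp H\|_F^2\le2\langle\Pi^\perp N_E,H\rangle+2\lambda(\|D\|_*-\|D+H\|_*)\le\lambda(3\|H_1\|_*-\|H_2\|_*).$$
It follows that $\|H\|_*\le4\|H_1\|_*\le8\sqrt K\|H\|_F$. By (S1), $\|\Pi H\|_F\lesssim\sqrt{K/n}\|H\|_F$, so $\|\Pi H\|_F\le\|H\|_F/2$ for small $c_0$.

The last display now yields $\frac34\|H\|_F^2\le6\lambda\sqrt K\|H\|_F$, whence $\|H\|_*\le64\lambda K$. Thus $\|\Pi H\|\lesssim K(np)^{-1/2}$. Rounding adds $O\{(np)^{-1/2}\}$. ∎

## S2 Properties of the Oracle rank and of $\hat K$

The next lemma is deterministic. It shows that noise outside the factor space affects the Oracle's decision only through its square.

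**Lemma S2.** *Let $Z=A+F$ and $N=F^TF-I$. Suppose $A=UU^TAWW^T$, where $U$ and $W$ have $K$ orthonormal columns. Assume that, for $r$ below a small numerical constant,*
$$\|N\|,\ \|U^TF\|\le\sqrt r,\qquad \|W^TNW\|,\ \|U^TFW\|\le r .$$
*Put $\alpha_j=\sigma_j^2(A)$, $\ell(k)=\|A-ZP_k\|_F^2$, $d_j=\ell(j)-\ell(j-1)$ and $q=\#\{j:\mu_j\ge5/4\}$. Then $q\le K$, and:*

*(i) For $j\le q$, $\ \mu_j=(1+\alpha_j)\{1+O(r)\}$ and $d_j=2-\mu_j+O(r\mu_j)$.*

*(ii) For $j>q$, $\ \alpha_j\le1/3$ and $d_j\ge1/2$.*

*(iii) If $k\le q$ and $\mu_{k+1}\le4$, then $\ell(k)=k+\sum_{j>k}\alpha_j+O(Kr)$.*

*Proof.* Rotate $U$ and $W$ so that their columns are ordered singular vectors of $A$, and put $Q=I-WW^T$. For a vector $v$, let $x=\|W^Tv\|$ and $y=\|Qv\|$. Then
$$|v^TNv|\le rx^2+2\sqrt r\,xy+\sqrt r\,y^2,\qquad |v^TA^TFv|\le\|Av\|(rx+\sqrt r\,y).\tag{S4}$$
Using $2\sqrt r\,zy\le32rz^2+y^2/32$ with $z=x$ and $z=\|Av\|$ gives
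$$|v^T(Z^TZ-I-A^TA)v|\le34r(x^2+\|Av\|^2)+y^2/8 .$$
Monotonicity of eigenvalues therefore implies
$$\mu_j\le\max\{(1+34r)(1+\alpha_j),\,9/8\}\quad(j\le n),\qquad \mu_j\ge(1-34r)(1+\alpha_j)\quad(j\le K).$$
This proves $q\le K$ and the first claims of (i) and (ii).

Expanding the loss gives
$$d_j=2-\mu_j+2v_j^TNv_j+2v_j^TA^TFv_j .$$
Also $\|F\|\le2$, so $\|Av_j\|\le\sqrt{\mu_j}+2$. For $j>q$, (S4) gives $d_j\ge3/4-O(\sqrt r)\ge1/2$. For $j\le q$, the eigenvalue equation and $QA^T=0$ give $(\mu_j-1)Qv_j=Q(N+F^TA)v_j$. Hence
$$\|Qv_j\|\le\sqrt r\,(3+\sqrt{\mu_j})/(\mu_j-1)\lesssim\sqrt{r/\mu_j}.\tag{S5}$$
Substituting in (S4) shows that $v_j^TNv_j=O(r)$ and $v_j^TA^TFv_j=O(r\sqrt{\mu_j})$. This completes (i).

For (iii), orthogonality gives
$$\ell(k)=\|A(I-P_k)\|_F^2+k+\operatorname{Tr}(NP_k).\tag{S6}$$
Let $P_*$ project onto the first $k$ columns of $W$, and let $H=A(P_k-P_*)$. The Eckart–Young theorem gives the first inequality below. Expanding $\|Z(I-P_k)\|_F^2\le\|Z(I-P_*)\|_F^2$ gives the second:
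$$0\le\|A(I-P_k)\|_F^2-\sum_{j>k}\alpha_j\le\operatorname{Tr}(NP_k)-\operatorname{Tr}(NP_*)+2\langle F,H\rangle .$$
Both traces are $O(Kr)$. Since $H=A(I-P_*)-A(I-P_k)$, we have $\|H\|\le\sqrt{\alpha_{k+1}}+\sqrt{\mu_{k+1}}+2\lesssim1$, so $\|H\|_*\lesssim K$. Moreover $HQ=AP_kQ$, so (S5) gives $\|HQ\|_*\le\sum_{j\le k}\|Av_j\|\|Qv_j\|\lesssim K\sqrt r$. Therefore
$$|\langle F,H\rangle|\le\|U^TFW\|\,\|H\|_*+\|U^TF\|\,\|HQ\|_*\lesssim Kr.\qquad∎$$

*Proof of Theorem 1.* Let the columns of $U$ and $W$ be the first $K$ left and right singular vectors of $A_0=p^{-1/2}X\bar V^{-1/2}$. Work on the event of Lemma S1, where $\|\hat V-\bar V\|\lesssim\rho$. Taking $c_0$ small makes $\rho$ as small as needed.

Consider any symmetric $V$ with $\epsilon'=\|V-\bar V\|\le c_1$, for a small constant $c_1$. The matrix $T=\bar V^{1/2}V^{-1/2}$ satisfies $\|T-I\|\lesssim\epsilon'$, and $A=A_0T$, $F=F_0T$. Thus $\alpha_j=\gamma_j\{1+O(\epsilon')\}$. The row space of $A$ lies in the span of the orthonormal columns of
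$$T^TW(W^TTT^TW)^{-1/2}=W+O(\epsilon').$$
Using this matrix in place of $W$, each norm in (S2) changes by $O(\epsilon')$. Lemma S2 therefore applies to every such $V$ with $r\asymp\rho+\epsilon'$. In particular, for $j\le q$,
$$\text{both }d_j\text{ and }2-\mu_j\text{ equal }1-\gamma_j+O\{r(2+|\gamma_j-1|)\}.\tag{S7}$$

For (a), take $V=\hat V$ or $V=\bar V$, so that $r\lesssim\rho$. If $\Delta\ge m\rho$ with $m$ large, (S7) shows that $d_j$, $2-\mu_j$ and $1-\gamma_j$ have the same non-zero sign for $j\le q$. All three are positive for $j>q$. Thus $\ell_V$ decreases strictly up to $s$ and increases strictly afterwards, and exactly $s$ eigenvalues exceed 2.

For (b), take $V=\hat V$. Lemma S2 gives $d_j\le O(r)$ for $j\le\hat K$, $d_j\ge-O(r)$ for $\hat K<j\le q$, and $d_j>0$ for $j>q$. Hence $\ell(\hat K)-\min_k\ell(k)\lesssim qr$. Since $\alpha_j\ge1/5$ for $j\le q$, (S6) gives $\ell(k)\ge\sum_{j>k}\alpha_j+k/2\ge q/5$ for every $k$. Together these prove (b). ∎

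*Proof of Corollary 1.* Theorem 1 gives $\hat K=s$. Since $\Delta\le1$, the hypothesis implies $n\ge mK^2$ and $n\epsilon^2\le1/m$.

The criterion $R(k,V)$ is unchanged by rescaling $V$, so rescale to make $|V^{(k)}|=|\bar V|$. The eigenvalues remain bounded above and below, and $\epsilon_k=\|V^{(k)}-\bar V\|$ satisfies $\epsilon_s\lesssim\epsilon$. The eigenvalues $z_i$ of $\bar V(V^{(k)})^{-1}$ have product 1, so by (S1),
$$\operatorname{Tr}\{\bar V(V^{(k)})^{-1}\}-n=\sum_i(z_i-1-\log z_i)\asymp\|V^{(k)}-\bar V\|_F^2\asymp n\epsilon_k^2 .$$

Put $R_k=|\bar V|^{-1/n}R(k,V^{(k)})-n$ and $\ell^*=s+\sum_{j>s}\gamma_j\le K$. Suppose $\epsilon_k\le c_1$, and apply Lemma S2 with $V=V^{(k)}$ and $r\asymp\rho+\epsilon_k$. Then $s\le q$ and $\mu_{s+1}\le4$, so $\ell_V(s)=\ell^*+O(Kr)$. For $k=s$ this gives
$$R_s\le\ell^*+O(K\rho+K^2/n+n\epsilon^2).$$

For $k\ne s$, (S7) and Lemma S2(ii) give $\ell_V(k)\ge\ell_V(s)+\Delta/2-O(Kr)$. Hence, for a constant $c_2>0$,
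$$R_k\ge\ell^*+\Delta/2+c_2n\epsilon_k^2-O(K\rho+K\epsilon_k)\ge\ell^*+\Delta/2-O(K\rho+K^2/n).$$
If instead $\epsilon_k>c_1$, then $R_k\gtrsim n\ge mK^2$. In either case $R_k>R_s$ for large $m$. ∎

## S3 Proof of Theorem 2

Let $G$ have independent $N(0,1)$ entries.

*Case 1: $n/p\le16\sqrt{K/p}$.* I use the standard second moment method for testing a mixture. Take $E=G$ and $\theta=\sqrt{K/8}$. Padding with zeros, define
$$X_0=(\sqrt p-\theta/2)I_K,\qquad X_w=X_0+\theta ww^T,\qquad w\in\{\pm K^{-1/2}\}^K .$$
These have $s=0$ and $s=1$, respectively. In each model $\Delta\ge\theta/(2\sqrt p)=\sqrt{K/(32p)}$, which suffices because $17\sqrt{32}<100$.

Let $w,w'$ be independent and uniform, and put $\zeta=\sqrt K\,w^Tw'$. Then $\mathbb Ee^{x\zeta}\le e^{x^2/2}$ for all $x$. For an independent $z\sim N(0,1)$, the chi-square divergence of the mixture over $w$ from the null model satisfies
$$1+\chi^2=\mathbb Ee^{\theta^2(w^Tw')^2}=\mathbb Ee^{\zeta^2/8}=\mathbb Ee^{z\zeta/2}\le\mathbb Ee^{z^2/8}=\sqrt{4/3}.$$
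The total variation distance is at most $\sqrt{\chi^2}/2<1/5$. Some model therefore has error probability at least $2/5$.

*Case 2: $n/p>16\sqrt{K/p}$.* Here $n>16\sqrt p$. Fix a unit $u\in\mathbb R^p$ and $x\in\mathbb R^n$ with $\|x\|^2=p-n/2$. For an independent $\xi\sim N(0,I_n)$, consider
$$Y=u(x+\xi)^T+G .$$
Read first with signal $ux^T$ and noise $G+u\xi^T$, this model has $\bar V=(1+p^{-1})I$, $s=0$ and $\Delta\ge n/(2p)$.

Alternatively, condition on $\xi$ and take the signal to be $u(x+\xi)^T$. Then $p\gamma_1=\|x+\xi\|^2$ has mean $p+n/2$ and variance $4p$. By Chebyshev's inequality, $s=1$ and $\Delta\ge n/(4p)$ except with probability at most $64p/n^2\le1/4$. Both separations meet the theorem's requirement.

If an estimator $K'$ has worst-case error probability $\beta$, the two readings give $1-\beta\le\mathbb P(K'=0)\le1/4+\beta$. Thus $\beta\ge3/8$. ∎

## S4 Proof of Proposition 1

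By transposition, assume $p\ge n$. The Jacobian of the singular value decomposition [16] shows that the singular values of $A+G$ have density proportional to $J(\sigma)e^{-\|\sigma\|^2/2}\mathcal I(\sigma)$ on $\{\sigma_1>\dots>\sigma_n>0\}$, where
$$J(\sigma)=\prod_j\sigma_j^{p-n}\prod_{i<j}(\sigma_i^2-\sigma_j^2),\qquad \mathcal I(\sigma)=\iint e^{\langle A,U\operatorname{diag}(\sigma)W^T\rangle}\,dU\,dW .$$
The integrals are over uniformly distributed orthonormal frames.

Put $a=\nabla\log\mathcal I$. Then $a_j=\mathbb E(u_j^TAw_j\mid\sigma)$, where $u_j,w_j$ are the singular vectors of $A+G$. On $\mathbb R^n$, the function $\log\mathcal I$ is convex and invariant under permutations and sign changes. Monotonicity of its gradient, applied to $\sigma$ and its image under a transposition or a sign change, gives
$$a_1\ge\dots\ge a_n\ge0.\tag{S8}$$
This ordering will remove $A$ from the bounds.

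Let $\xi(\sigma)$ be a bounded, continuously differentiable vector field with $\mathbb E|\partial_j\xi_j|<\infty$ for each $j$, and with $\xi_n\to0$ as $\sigma_n\to0$. The density has an integrable gradient and vanishes where two coordinates meet. Integration by parts in each coordinate gives
$$\mathbb E(\xi^T\nabla\log J)=\mathbb E\{\xi^T(\sigma-a)-\operatorname{div}\xi\}.\tag{S9}$$

*Step 1: a preliminary bound.* Take $\xi_j=1(j\le k)$, and put $\Phi=\sum_{l\le k<j}(\sigma_l-\sigma_j)^{-1}$. The right side of (S9) is $\sum_{l\le k}\mathbb E(u_l^TGw_l)\le k\mathbb E\|G\|\le2k\sqrt p$. On the left, the terms $(\sigma_l-\sigma_i)^{-1}$ with $i,l\le k$ cancel, so
$$\xi^T\nabla\log J\ge\Phi+(p-n)\sum_{l\le k}\sigma_l^{-1}\ge(p-k)\sum_{l\le k}\sigma_l^{-1}.$$
Since $p/(p-k)\le k+1$, it follows that
$$\mathbb E\Phi\le2k\sqrt p,\qquad \mathbb E\sum_{l\le k}\sigma_l^{-1}\le4k^2.\tag{S10}$$

*Step 2: a field that separates $\sigma_l$ from the values below it.* Fix $l\le k$, and put $\tau=p^{-1/6}$ and $z=\sigma_l+\tau$. For $j\ge l$, define
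$$r_j=\frac1{z^2-\sigma_j^2},\qquad \pi_j=\frac{r_j^2}{\sum_{i\ge l}r_i^2},\qquad \zeta_j=1(j=l)-\pi_j,\qquad \xi_j=\frac{\sigma_j\zeta_j}{\sigma_l}.$$
Set $\zeta_j=\xi_j=0$ for $j<l$. Squared resolvent weights of this kind are used in [17] to smooth the largest eigenvalue. By (S8), $\xi^Ta\ge0$.

Since $zr_i\le1/\tau$, we have $|\partial_j\log r_i|\le2/\tau$ for $i,j\ge l$. Thus $|\partial_j\pi_j|\le8\pi_j/\tau$, and
$$\sum_j|\partial_j\xi_j|\le\sigma_l^{-1}+8/\tau.\tag{S11}$$
By (S10) and $l<n$, this field is admissible in (S9). Also $\pi_j\le(r_j/r_l)^2\le4\tau^2/(z-\sigma_j)^2$, so
$$\xi^T\sigma\le2\sum_{j>l}\pi_j(\sigma_l-\sigma_j)\le8k\tau+8\tau^2\sum_{j>k}(\sigma_l-\sigma_j)^{-1}.\tag{S12}$$

Put $\kappa_{ij}=(\sigma_i^2+\sigma_j^2)/(\sigma_i^2-\sigma_j^2)$, so that $\sigma_i\partial_i\log J=p-1+\sum_{j\ne i}\kappa_{ij}$. Using $\sum_j\zeta_j=0$, and $\kappa_{ij}\ge1$ for $i<j$, gives
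$$\sigma_l\,\xi^T\nabla\log J=\sum_{i<j}(\zeta_i-\zeta_j)\kappa_{ij}\ge\sum_{j>l}\kappa_{lj}-\sum_{l\le i<j}(\pi_i-\pi_j)\kappa_{ij}-\sum_{i<l}(\kappa_{il}-1).$$
The identity $\pi_i-\pi_j=(\pi_ir_j+\pi_jr_i)(\sigma_i^2-\sigma_j^2)$ bounds the middle sum on the right by $\sum_{j\ge l}r_j(\sigma_l^2+\sigma_j^2)$. Each term of this bound is at most $2\sigma_l/\tau$.

For $j>l$, define $t_{lj}=\sigma_l^{-1}\{\kappa_{lj}-r_j(\sigma_l^2+\sigma_j^2)\}$, and make the same definition for every $l\le k$. For $i<l$, the inequality $2\sigma_i\sigma_l\le\sigma_i^2+\sigma_l^2$ gives
$$(\kappa_{il}-1)/\sigma_l\le\kappa_{il}/\sigma_i\le t_{il}+2/\tau.$$
Consequently,
$$\xi^T\nabla\log J\ge\sum_{j>l}t_{lj}-\sum_{i<l}t_{il}-2l/\tau.\tag{S13}$$

*Step 3: summation.* Sum (S13) over $l\le k$. Terms with both indices at most $k$ cancel, leaving $T=\sum_{l\le k<j}t_{lj}$. Equations (S9)–(S12) and $\xi^Ta\ge0$ yield
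$$\mathbb ET\lesssim k^2/\tau+k\tau^2\sqrt p\lesssim k^2p^{1/6}.$$
Finally, for $x=\sigma_l-\sigma_j$,
$$t_{lj}=\frac{\sigma_l^2+\sigma_j^2}{\sigma_l(\sigma_l+\sigma_j)}\cdot\frac{z+\sigma_l}{z+\sigma_j}\cdot\frac{\tau}{x(x+\tau)}\ge\frac{\tau}{2x(x+\tau)} .$$
Treating $x\le\tau$ and $x>\tau$ separately gives $x^{-2}\le16t_{lj}^2+4t_{lj}/\tau$. Hence $\Gamma_k\le4T+1/\tau$, which proves the proposition. ∎

## S5 Estimating the Oracle rank when $n$ and $p$ are comparable

I first record an upper bound on the loss. Let $A_k$ be a best rank-$k$ approximation of $A$, and put $x=\ell_V(k)^{1/2}$ and $y=\|A-A_k\|_F$. Expanding $\|Z-ZP_k\|_F^2\le\|Z-A_k\|_F^2$ gives
$$x^2-y^2\le2\langle F,ZP_k-A_k\rangle\le\sqrt{8k}\,\|F\|(x+y).$$
Therefore
$$\ell_V(k)^{1/2}\le\|A-A_k\|_F+\sqrt{8k}\,\|F\|.\tag{S14}$$

Let $\mathrm{df}(k)$ be (4) with $\Omega_g=V^{-1/2}V_gV^{-1/2}$ in place of $\hat\Omega_g$. Define
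$$\eta_k=\langle F,ZP_k-A\rangle-\mathrm{df}(k),\qquad \beta_k^2=1+k+\|A-A_k\|_F^2 .$$

**Lemma S3.** *Suppose Assumption 2 holds, and $V$ is non-random with eigenvalues in $[(2c)^{-1},2c]$. For $y\ge1$, with probability at least $1-O(1/y)$,*
$$|\eta_k|\le y^2(k+1)^6p^{-1/3}\beta_k\qquad\text{for all }0\le k<n\wedge p .$$

*Proof.* The covariance operator of $F$ is $\Sigma=p^{-1}\bigoplus_g\Omega_g$, whose eigenvalues are of order $1/p$. I use the second order Stein formula [18, Theorem 2.1 and Section 2.1]. If $\phi$ is weakly differentiable, and $\phi(Z)$ and its Jacobian $D\phi(Z)$ are square integrable, it states that
$$\mathbb E\{\langle F,\phi\rangle-\operatorname{Tr}(\Sigma D\phi)\}^2=\mathbb E\|\Sigma^{1/2}\phi\|_F^2+\mathbb E\operatorname{Tr}\{(\Sigma D\phi)^2\}.\tag{S15}$$

Let $k\ge1$ and $f(Z)=ZP_k$. This map is smooth where $\mu_k>\mu_{k+1}$, and differentiating the spectral projection gives
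$$Df[H]=HP_k+\sum_{i\le k<j}\frac{\langle H_{ij},H\rangle}{\mu_i-\mu_j}H_{ij}.$$
Thus $\operatorname{Tr}(\Sigma Df)=\mathrm{df}(k)$. The $H_{ij}$ are mutually orthogonal with squared norms $\mu_i+\mu_j$. For $\sigma_j=\sqrt{\mu_j}$, we have $(\mu_i+\mu_j)/(\mu_i-\mu_j)\le1+\sigma_j/(\sigma_i-\sigma_j)$. It follows that
$$\|Df\|_F\lesssim\sqrt{pk}+\sigma_{k+1}(Z)\,\Gamma_k(Z).$$

In distribution, $F=\nu p^{-1/2}G+F'$, where $\nu\asymp1$, $G$ is standard Gaussian and $F'$ is independent of $G$. Conditioning on $F'$ and applying Proposition 1 gives $\mathbb E\Gamma_k(Z)\lesssim k^2p^{2/3}$.

For $x\ge1$, put $w=xk^2p^{2/3}$ and define
$$\chi=\min\{1,(2-\Gamma_k/w)_+\},\qquad \phi=\chi\cdot(f-A).$$
The support of $\chi$ is a closed subset of $\{\mu_k>\mu_{k+1}\}$, so $\phi$ is locally Lipschitz everywhere. Singular values are 1-Lipschitz, so $\|\nabla\Gamma_k\|_F\le2\Gamma_k^2$ and $\|\nabla\chi\|_F\le8w$ almost everywhere.

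Now use (S14), the bound $\sigma_{k+1}(Z)\le\|A-A_k\|_F+\|F\|$, and $\mathbb E\|F\|^2\lesssim1$. Since $w^2\ge p$, these give
$$\mathbb E\|\phi\|_F^2\lesssim\beta_k^2,\qquad \mathbb E\|D\phi\|_F^2\lesssim w^2\beta_k^2 .$$
The right side of (S15) is therefore $O(w^2\beta_k^2/p^2)$. On the open set $\{\Gamma_k<w\}$, the quantity squared on its left side equals $\eta_k$. Markov's inequality gives
$$\mathbb P(|\eta_k|>xw\beta_k/p)\le O(x^{-2})+\mathbb P(\Gamma_k\ge w)\lesssim1/x .$$
Take $x=yk^2$ and sum over $k\ge1$. For $k=0$, the variable $\eta_0=-\langle F,A\rangle$ has mean zero and variance $O(\beta_0^2/p)$, so Chebyshev's inequality suffices. ∎

*Proof of Theorem 3.* Take $V=\hat V$ and write $\ell=\ell_{\hat V}$. Bounds written with $\lesssim$ for random quantities hold with probability tending to 1.

*Step 1: the estimated weight.* Under Assumption 2, $\langle B_j,N_E\rangle$ has mean zero and variance $O(n/p)$. By (S1) and Lemma S1 with $t=n$,
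$$\|\hat V-\bar V\|=O_P\{(np)^{-1/2}\},\qquad \|E\|^2\lesssim p .$$
The coefficients of $\hat V$ lie on a grid of mesh $(np)^{-1/2}$. For every $\delta>0$, it follows that $\hat V$ belongs, with probability at least $1-\delta$ for large $n$, to a non-random set whose size is bounded independently of $n$ and $p$. Applying Lemma S3 to each member gives
$$\max_{k\le k_0}\frac{|\eta_k|}{(k+1)^6\beta_k}=O_P(p^{-1/3}).\tag{S16}$$

*Step 2: the row covariances.* Let the subscript $-g$ denote deletion of row $g$. Once $k_0\ge K$, we have $\|Y_{-g}Q_g\|=\sigma_{k_0+1}(Y_{-g})\le\|E\|$, so $\|X_{-g}Q_g\|\le2\|E\|$. By the definition of $h$,
$$\|Q_gx_g\|^2\le nh\,\|Q_g(I+p^{-1}X^TX)Q_g\|\le nh\,(1+4\|E\|^2/p+\|Q_gx_g\|^2/p).$$
Since $nh/p\to0$, this gives $\max_g\|Q_gx_g\|^2\lesssim nh$.

The matrix $Q_g$ is independent of $e_g$. Condition on it and put $B=Q_gB_jQ_g$. Gaussian tail bounds for linear and quadratic forms, with a union bound over $g$ and $j$, give
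$$|x_g^TBe_g|\lesssim\|Q_gx_g\|\sqrt{\log p},\qquad |e_g^TBe_g-\operatorname{Tr}(BV_g)|\lesssim\sqrt{n\log p}.$$
Also $|x_g^TBx_g|\lesssim nh$, and $|\operatorname{Tr}\{(B-B_j)V_g\}|\lesssim k_0$ because $B-B_j$ has rank at most $2k_0$. Since $\Pi V_g=V_g$, (S1) yields
$$\omega:=\max_g\|\hat V_g-V_g\|\lesssim h+(n^{-1}\log p)^{1/2}.$$
We have $-c\omega\Omega_g\preceq\hat\Omega_g-\Omega_g\preceq c\omega\Omega_g$, and each term of (4) is the inner product of $\hat\Omega_g$ with a positive semidefinite matrix. Hence
$$|\widehat{\mathrm{df}}(k)-\mathrm{df}(k)|\le c\omega\,\mathrm{df}(k).\tag{S17}$$

*Step 3: large ranks have large loss.* We have $\|F\|\lesssim1$, $\|F\|_F^2\gtrsim n$ and $k_0+K=o(n)$. Thus $\sigma_{k_0}(Z)\ge\sigma_{k_0+K}(F)\gtrsim1$. The Eckart–Young theorem, applied to $ZP_k$ and to $A$, gives $\ell(k)\ge\sum_{K<j\le k}\mu_j$ and $\ell(k)\ge\|A-A_k\|_F^2$. Therefore
$$1+\ell(k)\gtrsim k\wedge k_0\quad\text{for all }k,\qquad 1+\ell(k)\gtrsim\beta_k^2\quad\text{for }k\le k_0.\tag{S18}$$
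By (S14), $\ell(K)\lesssim1$. It follows that $K^{(o)}\lesssim1$, and in particular $K^{(o)}\le k_0$.

*Step 4: comparison with the Oracle.* Expanding $\sum_{j>k}\mu_j=\|F-(ZP_k-A)\|_F^2$ gives
$$\mathcal C(k)-\|F\|_F^2-\ell(k)=-2\eta_k+2\{\widehat{\mathrm{df}}(k)-\mathrm{df}(k)\}.$$
Further, $\mathrm{df}(k)\le|\eta_k|+\|F\|\{(k+K)\ell(k)\}^{1/2}$. Combining this with (S16)–(S18) shows that, uniformly in $k\le k_0$,
$$\big|\mathcal C(k)-\|F\|_F^2-\ell(k)\big|\le O_P(1)\{(k+1)^6p^{-1/3}+\omega\}\{1+\ell(k)\}.\tag{S19}$$
The coefficient of $1+\ell(k)$ is uniformly $o_P(1)$, because $k_0^6p^{-1/3}\to0$. Since $\mathcal C(\tilde K)\le\mathcal C(K^{(o)})$, we get $\ell(\tilde K)\lesssim1$, and then $\tilde K\lesssim1$ by (S18). Applying (S19) at the bounded ranks $\tilde K$ and $K^{(o)}$ gives
$$\ell(\tilde K)-\ell(K^{(o)})=O_P(p^{-1/3}+\omega).$$
The claim of exact recovery follows immediately. ∎

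*Proof of Proposition 2.* For a unit vector $u$, let $Y_u=G+10u\xi^T$, with $G$ and $\xi$ independent and standard Gaussian. One may read $Y_u$ as pure noise, or condition on $\xi$ and read it as the signal $10u\xi^T$ plus the noise $G$. Assumption 1 holds under both readings. By Lemma S1 with $t=\log n$, $\hat V=\{1+o_P(1)\}I$ under both.

Under the noise reading, $\ell_{\hat V}(0)=0$, while $\ell_{\hat V}(k)\ge\mu_1\ge1-o_P(1)$ for $k\ge1$. Under the signal reading, $\ell_{\hat V}(0)\to100$ in probability, while (S14) and $\|G\|^2/n\to4$ give $\ell_{\hat V}(1)\le32+o_P(1)$. Efficiency along every sequence of signals is uniform in $\xi$, so it persists after averaging over $\xi$. An efficient estimator must therefore return 0 with probability tending to 1 under any admissible noise reading, and with probability tending to 0 under any admissible signal reading.

If $u$ is a coordinate vector, the noise reading satisfies Assumption 2, and the signal reading violates only $h\to0$. If $u=n^{-1/2}(1,\dots,1)^T$, the signal reading satisfies Assumption 2, and the noise reading violates only independence. This proves the second assertion.

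The law of $Y_u^TY_u$ does not depend on $u$. Comparing the noise reading for the first choice of $u$ with the signal reading for the second proves the first assertion. ∎
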